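# How Much Correction Does the Bootstrapped Upper Confidence Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped UCB (Hao, Abbasi-Yadkori, Wen and Cheng, 2019) adds a second-order correction to a Rademacher bootstrap quantile, and the right size of this correction was left open. We determine how often the bound fails without it, in the worst case over all symmetric distributions. Let $n$ be the sample size, $\alpha$ the nominal error and $L=\log(1/\alpha)$. For $L$ proportional to $n$, we obtain the exact error exponent in closed form. For $\sqrt n\ll L\ll n$, the worst-case error is $\alpha e^{(2+o(1))L^2/n}$, and the smallest additive correction for symmetric 1-sub-Gaussian rewards is $(\sqrt2+o(1))(L/n)^{3/2}$. For $L\ll\sqrt n$, the correction can be deleted. In bandits, replacing the correction by $c\log T$ initial pulls per arm produces a sharp transition from polynomial to logarithmic regret at $c=4/\log(27/16)\approx7.64$. The analysis rests on a counting version of Kleitman's diameter theorem.

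## 1 Introduction

An optimistic learner needs confidence bounds that almost never fail, since one bad underestimate can make it abandon the best action for good. Over a horizon $T$, the failure probability must be polynomially small in $T$, even for arms with only about $\log T$ observations. Bandits therefore use confidence bounds far outside the range of the central limit theorem.

Hao et al. (2019) build such bounds from the multiplier bootstrap. Following Arlot, Blanchard and Roquain (2010), they show that for symmetric rewards the bootstrapped quantile becomes valid after a correction is added. For 1-sub-Gaussian rewards their correction has order $\log(1/\alpha)/n$. It is the only part of their index that requires prior knowledge of the tails. They observe that it is not sharp, and they also show that simply dropping it causes linear regret.

In this paper, we find how far the correction can be reduced. The answer depends on the size of $L=\log(1/\alpha)$ relative to $n$.

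| Range | Worst-case error without correction | Correction needed for error $2\alpha$ |
|---|---|---|
| $L\ll\sqrt n$ | at most $(2+o(1))\alpha$ | none, at the level $\alpha(1-\delta)$ used by Hao et al. |
| $\sqrt n\ll L\ll n$ | $\alpha\exp((2+o(1))L^2/n)$ | $(\sqrt2+o(1))(L/n)^{3/2}$ |
| $L/n\to\rho\in(0,\infty)$ | $\exp(-nI(\rho)+o(n))$, with explicit $I(\rho)<\rho$ | order $L/n$ |

The middle column assumes only symmetry. The last column also assumes that the rewards are 1-sub-Gaussian. From the last row we derive the exact worst-case regret exponent of the uncorrected algorithm with forced exploration.

The key observation is that the sign patterns on which the bootstrap fails contain few pairs with non-positive inner product. Kleitman (1966) found the largest subsets of the cube with no such pair. We prove a lower bound on the number of such pairs in larger sets. A reward distribution with four atoms shows that the resulting error exponent is exact at every $\rho$.

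Several works obtain valid bounds under symmetry by changing the resampled statistic. Hartigan's (1969) subsample bounds are exact, and related constructions give the parameter-free bandit algorithms of Khorasani and Weyer (2023) and Tamás, Szentpéteri and Csáji (2024). Zinovev (2026) refines the threshold of Arlot et al. by treating each sign pattern according to its own imbalance, at a relative cost of order $n^{-1/2}$ for fixed $\alpha$. Pötscher and Preinerstorfer (2020) show that wild bootstrap tests in regression can have size one. To our knowledge, the worst-case error exponent of the centred quantile, the optimal correction and the exploration threshold have not been determined before.

Section 2 states the results on coverage, and Section 3 treats regret. All proofs are in the supplement.

**Notations.** We write $U$ for the uniform measure on $\{\pm1\}^n$, and $\mathbb P_{\mathbf w}$ for probability over the bootstrap weights with the data held fixed. The relation $f\ll g$ means $f/g\to0$. For $|s|\le1$, let
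$$D(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
If $s=\tanh\theta$, then $D'(s)=\theta$ and $D(s)=\theta s-\log\cosh\theta$.

## 2 Coverage of the Bootstrapped Bound

**Problem setup.** Let $y_1,\dots,y_n$ be i.i.d. and symmetric about $\mu$, with average $\bar y_n$. Let $w_1,\dots,w_n$ be independent Rademacher weights. For $0\le\alpha<1/2$, put $L=\log(1/\alpha)$ and
$$Z=\frac1n\sum_{i=1}^nw_i(y_i-\bar y_n),\qquad q_\alpha=\inf\{z:\mathbb P_{\mathbf w}(Z>z)\le\alpha\}.$$
The largest possible quantile is $q_0=n^{-1}\sum_i|y_i-\bar y_n|$. Since $Z$ takes finitely many values,
$$z>q_\alpha\iff\mathbb P_{\mathbf w}(Z\ge z)\le\alpha.\tag{1}$$
We study the worst-case errors
$$M(n,\alpha)=\sup\mathbb P(\bar y_n-\mu>q_\alpha),\qquad M_{\rm sG}(n,\alpha,\gamma)=\sup\mathbb P(\bar y_n-\mu>q_\alpha+\gamma).$$
The first supremum is over all symmetric laws. The second is over symmetric laws with $\mathbb Ee^{z(y_1-\mu)}\le e^{z^2/2}$ for all $z$, and $\gamma\ge0$ is a deterministic correction. Reflecting the sample about $\mu$ preserves $q_\alpha$, so the same quantities govern $\mu-\bar y_n$. In this section $n\to\infty$, and $\alpha$ and $\gamma$ may depend on $n$.

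### 2.1 Exact Error Exponent

Define
$$G(s)=\tfrac12D(2s)-D(s),\qquad 0\le s\le\tfrac12.$$
The power series of $D$ shows that $G$ is strictly increasing, and that $G(s)/D(s)$ is increasing and greater than one. Let
$$I(\rho)=\begin{cases}D(G^{-1}(\rho)),&\rho\le G(1/2)=\frac14\log\frac{64}{27}\approx0.2158,\\[2pt] D(1/2)=\frac14\log\frac{27}{16}\approx0.1308,&\rho\ge G(1/2).\end{cases}$$

**Theorem 1 (Exact error exponent).** *If $L/n\to\rho\in[0,\infty]$, then*
$$-\frac1n\log M(n,\alpha)\longrightarrow I(\rho).$$
*The same limit holds for $M_{\rm sG}(n,\alpha,\gamma)$ whenever $\gamma\to0$.*

The proof is in Section B.1. For example, at $n\approx9.8L$ the worst-case error is about $\alpha^{0.81}$, and at $n\approx4.6L$ it is about $\alpha^{0.61}$. Lowering $\alpha$ further does not improve the exponent. Even the maximum of the bootstrap distribution fails with worst-case probability $(16/27)^{n/4+o(n)}$.

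**Remark 1.** Since $I(\rho)<\rho$ for $\rho>0$, no vanishing correction restores error $2\alpha$ when $L$ is proportional to $n$. In this range the order $L/n$ of Hao et al. is optimal.

The upper bound on $M$ comes from a statement about the cube. For $A\subseteq\{\pm1\}^n$, let
$$N(A)=(U\times U)\{(x,x')\in A\times A:\langle x,x'\rangle\le0\}.$$

**Theorem 2 (Counting distant pairs).** *Fix $s\in(0,1/2)$. Uniformly over sets with $U(A)\ge e^{-nD(s)}$,*
$$N(A)\ge\exp\big(-\tfrac n2D(2s)-o(n)\big).$$

The proof is in Section B.2.

**Remark 2.** Kleitman's theorem gives $N(A)>0$ in this range for large $n$. With the indicator of $\langle x,x'\rangle\le0$ replaced by $e^{-\lambda\langle x,x'\rangle}$, the sharp exponent was conjectured by Ordentlich, Polyanskiy and Shayevitz (2019). It follows from Yu, Anantharam and Chen (2021) together with Yu (2021). Lemma 2 below is the equal-size case of that known result, for which we include a short proof. A lower bound on a Laplace transform does not by itself give a sharp tail bound, and we bridge this gap by compressing $A$.

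### 2.2 Optimal Second-order Correction

When $L\ll n$, an error of $o(n)$ in the exponent hides the quantity of interest. The next theorem resolves this range.

**Theorem 3 (Optimal correction).**

*(a) If $L\ll\sqrt n$, then $M(n,\alpha)\le(2+o(1))\alpha$.*

*(b) If $\sqrt n\ll L\ll n$, then*
$$M(n,\alpha)=\alpha\exp\Big((2+o(1))\frac{L^2}n\Big),$$
*and for every fixed $b\ge0$,*
$$M_{\rm sG}\big(n,\alpha,b(L/n)^{3/2}\big)=\alpha\exp\Big((2-\sqrt2\,b+o(1))\frac{L^2}n\Big).$$

The proof is in Section B.3.

**Remark 3.** Hao et al. use the quantile $q_{\alpha(1-\delta)}$ and guarantee error $2\alpha$. For fixed $\delta\in(0,1)$, part (a) gives this guarantee for large $n$ with no correction and no moment assumption. In the range of part (b), constant factors in $\alpha$ do not affect the formula. The error is then $o(\alpha)$ for $b>\sqrt2$, while its ratio to $\alpha$ diverges for $b<\sqrt2$. So the correction can be reduced by a factor of order $\sqrt{n/L}$, and no further.

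## 3 Regret Analysis

Consider $K$ arms with symmetric rewards, means $\mu_1\ge\dots\ge\mu_K$ and gaps $\Delta_k=\mu_1-\mu_k$. Let $R(T)$ be the expected regret over $T$ rounds. We study the following algorithm, which uses no information about scale or tails.

> **Algorithm 1 (Uncorrected bootstrapped UCB).** Given $T$ and $c>0$, pull each arm $m=\lceil c\log T\rceil$ times. In each later round, pull an arm with the largest index $\bar y_n+q_\alpha$, computed from that arm's $n$ rewards.

Put $c^*=1/D(1/2)=4/\log(27/16)=7.644\ldots$

**Theorem 4 (Sharp exploration threshold).**

*(a) Let $c<c^*$ and $\varepsilon>0$. There is a two-armed instance with bounded symmetric rewards, not depending on $T$, on which*
$$R(T)\ge T^{1-c/c^*-\varepsilon}$$
*for all large $T$. This holds for any confidence levels, including adaptive ones, and for Monte Carlo quantiles.*

*(b) Let $c>0$ and $\alpha=T^{-2}$. If the rewards have finite variances $\sigma_k^2$, then for large $T$,*
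$$R(T)\le\sum_{k:\Delta_k>0}\Big(\frac{(4\log T+2)\sigma_k^2}{\Delta_k}+(3m+2)\Delta_k\Big)+\Delta_K\Big(3+T^{1-\min(c/c^*,\,1.2)+o(1)}\Big).$$
*The $o(1)$ term does not depend on the instance.*

The two parts are proved in Sections A and B.4. At the level $\alpha=T^{-2}$ analysed by Hao et al., the worst-case regret exponent over finite-variance instances is therefore exactly $\max(1-c/c^*,0)$. For $c>c^*$, the regret is logarithmic on every such instance, although no sub-Weibull bound is assumed or supplied.

**Remark 4.** Part (a) extends the linear-regret example of Hao et al., which has one initial pull per arm and follows Vaswani et al. (2018) and Kveton et al. (2019). It is a lower bound for the bootstrap index, and does not apply to all policies.

## 4 Conclusion

Under symmetry, the correction in bootstrapped UCB is unnecessary for $n\gg L^2$, has optimal size $\sqrt2(L/n)^{3/2}$ for $L\ll n\ll L^2$, and already has the right order for $n$ proportional to $L$. The last range determines how much forced exploration can replace it. Our sharp constants are asymptotic. We have not determined the limit of $M(n,\alpha)/\alpha$ when $L$ is proportional to $\sqrt n$, or whether the regret is logarithmic at $c=c^*$.

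## References

- S. Arlot, G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38.
- B. Efron (1969). Student's t-test under symmetry conditions. *JASA* 64.
- B. Hao, Y. Abbasi-Yadkori, Z. Wen and G. Cheng (2019). Bootstrapping upper confidence bound. *NeurIPS*; arXiv:1906.05247.
- J. A. Hartigan (1969). Using subsample values as typical values. *JASA* 64.
- M. M. Khorasani and E. Weyer (2023). Maximum average randomly sampled: A scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*.
- D. J. Kleitman (1966). On a combinatorial conjecture of Erdős. *J. Combin. Theory* 1.
- B. Kveton et al. (2019). Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- O. Ordentlich, Y. Polyanskiy and O. Shayevitz (2019). A note on the probability of rectangles for correlated binary strings. arXiv:1909.01221.
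- B. M. Pötscher and D. Preinerstorfer (2020). How reliable are bootstrap-based heteroskedasticity robust tests? arXiv:2005.04089.
- A. Tamás, S. Szentpéteri and B. Cs. Csáji (2024). Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.
- S. Vaswani et al. (2018). New insights into bootstrapping for bandits. arXiv preprint.
- L. Yu (2021). The convexity and concavity of envelopes of the minimum-relative-entropy region for the DSBS. arXiv:2106.03654.
- L. Yu, V. Anantharam and J. Chen (2021). Graphs of joint types, noninteractive simulation, and stronger hypercontractivity. arXiv:2102.00668.
- R. Zinovev (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

---

# Supplement

Section A constructs the hard instance. Sections B and C prove the theorems and lemmas. Section D lists the standard facts that we use.

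## A The Hard Instance and Polynomial Regret

The rewards are mostly $\pm1$, with a small fraction of large values. The large values let us set the sample mean, and hence the centring of the bootstrap, at almost no cost in the error exponent.

For $0<s<1/2$, put
$$u_\pm=\frac s{1\pm s},\qquad h_\pm=\operatorname{artanh}u_\pm,\qquad\theta=\frac{h_-+h_+}2,\qquad t=\frac{h_--h_+}{h_-+h_+}.$$
Since $\operatorname{artanh}(u)/u$ is increasing, $(1-s)h_->(1+s)h_+$, and so $s<t<1$. For $s=1/2$, put $t=1$.

Take $\kappa>0$ small enough that $B=(t-(1-\kappa)s)/\kappa>1$, and define
$$\nu=\frac{1-\kappa}2(\delta_1+\delta_{-1})+\frac\kappa2(\delta_B+\delta_{-B}),\qquad Q=(1-\kappa)\Big(\frac{1+s}2\delta_1+\frac{1-s}2\delta_{-1}\Big)+\kappa\delta_B.$$
The law $\nu$ is symmetric about zero, and $Q$ has mean $t$. Choose empirical laws $Q_n\to Q$ of $n$ points in the support of $Q$. Let $\mathcal E_n$ be the event that $n$ draws from $\nu$ have empirical law $Q_n$. By Fact 1,
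$$\mathbb P(\mathcal E_n)\ge\exp\big(-n[(1-\kappa)D(s)+\kappa\log2+o(1)]\big).\tag{2}$$

**The case $s<1/2$.** We have $\theta(1\mp t)=h_\pm$ and $\log\cosh h_\pm=h_\pm u_\pm-D(u_\pm)$. Direct substitution gives
$$\frac{1\pm s}2D(u_\pm)=\frac{1\pm2s}4\log(1\pm2s)-\frac{1\pm s}2\log(1\pm s).$$
These two expressions sum to $G(s)$. Using $\log\cosh z\le|z|$ at the atom $B$, we get
$$\mathbb E_Q\log\cosh(\theta(y-t))\le(1-\kappa)(\theta s-G(s))+\kappa\theta(B-t)\le\theta t-(1-\kappa)G(s).$$
By Chernoff's bound and $Q_n\to Q$, for any $\gamma\to0$ we have on $\mathcal E_n$
$$\mathbb P_{\mathbf w}(Z\ge\bar y_n-\gamma)\le\exp\big(-n[(1-\kappa)G(s)-o(1)]\big).\tag{3}$$

**The case $s=1/2$.** Here $Q$ has mean $1$, so $\mathbb E_Q|y-1|=2\mathbb E_Q(1-y)_+=1-\kappa$. On $\mathcal E_n$ we therefore have
$$\bar y_n-q_0=\kappa+o(1).\tag{4}$$

**Proof of Theorem 4(a).** Let arm 1 have law $\nu$ with $s=1/2$, and let arm 2 always pay $-\kappa/2$. The index of arm 2 is always $-\kappa/2$.

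Suppose that the negatives of the first $m$ rewards of arm 1 have empirical law $Q_m$. No exact or Monte Carlo quantile exceeds $q_0$. By (4), the index of arm 1 is then at most $-\kappa+o(1)$, so for large $T$ this arm is never pulled again. By (2) and symmetry,
$$R(T)\ge\frac\kappa2(T-m)\,T^{-c[(1-\kappa)D(1/2)+\kappa\log2]-o(1)}.$$
Choosing $\kappa$ small gives the claim. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 1

**Step One: lower bound on the error.** If $\rho<G(1/2)$, take $s\in(0,1/2)$ with $G(s)>\rho$, and then $\kappa$ with $(1-\kappa)G(s)>\rho$. By (1) and (3), for large $n$ the event $\mathcal E_n$ implies $\bar y_n>q_\alpha+\gamma$. If $\rho\ge G(1/2)$, take $s=1/2$ and use (4) instead.

Dividing the rewards by $B$ makes them 1-sub-Gaussian, and only changes $\gamma$ by a constant factor. Now apply (2), let $\kappa\downarrow0$, and in the first case let $s\downarrow G^{-1}(\rho)$. This gives
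$$M(n,\alpha)\ge M_{\rm sG}(n,\alpha,\gamma)\ge e^{-nI(\rho)-o(n)}.$$

**Step Two: reduction to the cube.** As in Efron (1969), write $y_i-\mu=a_ix_i$, where $a_i\ge0$ and $x\sim U$ is independent of $a$. Condition on $a$, and put $S(x)=\sum_ia_ix_i$. Let $F_\gamma$ be the set of $x$ for which $\bar y_n-\mu>q_\alpha+\gamma$.

**Lemma 1.** *Every $x\in F_\gamma$ satisfies $S(x)>0$ and*
$$U\{x':S(x')-S(x)\langle x,x'\rangle/n\ge S(x)-n\gamma\}\le\alpha.\tag{5}$$
*In particular, every $x\in F_0$ satisfies*
$$U\{x':S(x')\ge S(x),\ \langle x,x'\rangle\le0\}\le\alpha,\tag{6}$$
*and every $A\subseteq F_0$ satisfies $N(A)\le2\alpha U(A)$.*

**Step Three: upper bound on the error.** There is nothing to prove if $\rho=0$. Otherwise fix $s\in(0,1/2)$ with $G(s)<\rho$. Suppose that $U(F_0)\ge e^{-nD(s)}$ for some $a$. Choose $A\subseteq F_0$ with $e^{-nD(s)}\le U(A)\le2e^{-nD(s)}$. Lemma 1 and Theorem 2 give
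$$4\alpha e^{-nD(s)}\ge e^{-nD(2s)/2-o(n)}.$$
This says $L\le nG(s)+o(n)$, which is false for large $n$. Hence $U(F_0)<e^{-nD(s)}$ for all $a$ once $n$ is large. Average over $a$, and let $D(s)\uparrow I(\rho)$. ∎

### B.2 Proof of Theorem 2

For $0<s<1/2$ and $2s-1\le r\le1$, consider the law $(1+s(\xi+\xi')+r\xi\xi')/4$ on $\{\pm1\}^2$. Let $\Phi_s(r)$ be its relative entropy with respect to the uniform law. This function is continuous, and $\Phi_s(0)=D(2s)/2$.

**Lemma 2.** *If $U(\mathcal C)\ge e^{-nD(s)}$, then for all $\lambda\ge0$ and $r\in[2s-1,1]$,*
$$\Lambda(\lambda):=\log\mathbb E_{U\times U}\big[\mathbf 1_{\mathcal C}(x)\mathbf 1_{\mathcal C}(x')e^{-\lambda\langle x,x'\rangle}\big]\ge-n(\Phi_s(r)+\lambda r).$$

**Step One: compression.** We use the classical two-point symmetrization. Let $v=e_i$, or $v=e_i-e_j$ with $i<j$, and let $\sigma$ be the reflection in $v^\perp$. Replace each $x\in A$ having $\langle x,v\rangle<0$ and $\sigma x\notin A$ by $\sigma x$. This preserves $U(A)$.

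It also does not increase $N(A)$. To see this, count the pairs between two orbits of $\sigma$. If $A$ contains all or none of one orbit, the count is unchanged by symmetry. Otherwise each orbit has two points, exactly one of which lies in $A$. After the operation both chosen points $x,x'$ are on the positive side of $v^\perp$. This maximizes their inner product, because
$$\langle\sigma x,\sigma x'\rangle=\langle x,x'\rangle\ge\langle x,\sigma x'\rangle=\langle\sigma x,x'\rangle.$$

Each nontrivial operation increases $\sum_{x\in A}\sum_i(n+1-i)x_i$. We may therefore assume that no operation changes $A$. Then $A$ is closed under turning a minus into a plus, and under exchanging a minus with a plus to its right.

Let $\omega_j(x)$ count the minus signs among the first $j$ coordinates. We claim that
$$x\in A\ \text{ and }\ \omega_j(x')\le\omega_j(x)\text{ for all }j\quad\Longrightarrow\quad x'\in A.\tag{7}$$
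Indeed, the $i$-th minus of $x'$ lies at or to the right of the $i$-th minus of $x$. Delete the surplus final minus signs of $x$. Then move the remaining ones into place, starting with the last.

**Step Two: a product set close to $A$.** Let $d=\lceil\sqrt n\rceil$. Split the coordinates into at most $d$ consecutive blocks of length at most $d$, and classify points by their block sums. There are at most $(d+1)^d$ classes. So some class $\mathcal C$ contains a point $x^0\in A$ and has $U(\mathcal C)\ge(d+1)^{-d}U(A)$.

Every $x\in\mathcal C$ has $\omega_j(x)\le\omega_j(x^0)+d$ for all $j$. Turn its first $d$ minus signs into plus signs, or all of them if there are fewer. By (7), the result lies in $A$. This map is at most $(n+1)^d$-to-one, and applying it to two points changes their inner product by at most $4d$. Thus
$$N(A)\ge(n+1)^{-2d}\,(U\times U)\{(x,x')\in\mathcal C^2:\langle x,x'\rangle\le-4d\}.\tag{8}$$

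**Step Three: change of measure.** Fix $s'\in(s,1/2)$ and $0<\eta<1/2-s'$. For large $n$ we have $U(\mathcal C)\ge e^{-nD(s')}$, so Lemma 2 gives
$$\Lambda(\lambda)\ge-n\Phi_{s'}(-2\eta)+2\lambda\eta n\qquad(\lambda\ge0).\tag{9}$$
Hence $\Lambda(\lambda)-\lambda\eta n$ has a minimizer $\lambda\ge0$. At this point $\Lambda'(\lambda)\ge\eta n$, with equality if $\lambda>0$.

Consider the law on $\mathcal C^2$ with density $e^{-\lambda\langle x,x'\rangle-\Lambda(\lambda)}$ with respect to $U\times U$. Under it the blocks are independent. So $\langle x,x'\rangle$ has mean $-\Lambda'(\lambda)$ and variance at most $d^3$. With probability at least $3/4$ it lies within $2d^{3/2}=o(n)$ of its mean. For large $n$, this implies both $\langle x,x'\rangle\le-4d$ and $\lambda\langle x,x'\rangle\ge-2\lambda\eta n$.

Undoing the change of measure and using (9), the probability in (8) is at least
$$\tfrac34e^{\Lambda(\lambda)-2\lambda\eta n}\ge\tfrac34e^{-n\Phi_{s'}(-2\eta)}.$$
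Finally, let $\eta\downarrow0$ and $s'\downarrow s$. ∎

### B.3 Proof of Theorem 3

We keep the notation $a$, $S$ and $F_\gamma$ from Section B.1, and use two more lemmas.

**Lemma 3.** *Let $x$ be uniform on a set $A$ with $U(A)=e^{-\ell}$. Put $u_i=\mathbb E[x_i\mid x_1,\dots,x_{i-1}]$ and $H(x)=\sum_iD(u_i)$. Then*
$$\sum_iu_i^2\le2H,\qquad\mathbb EH=\ell,\qquad\operatorname{Var}H\le2\ell.$$

**Lemma 4.** *Let $\alpha>0$, $0<\delta\le1$ and $0\le\eta\le1/2$. Suppose that $A\subseteq F_\gamma$ has $U(A)\ge e^{-\ell}$, and that*
$$\eta S(x)+6\sqrt\eta\,\|a\|_2\le n\gamma\quad\text{for all }x\in A.\tag{10}$$
*If $\lambda:=(2\ell+28\sqrt n)/(n-4\ell)$ lies in $(0,1/8]$, then*
$$\frac{1+\delta}{\delta+(1-\eta)^2}\,L\le\ell+\frac{(1+\delta)n\lambda^2}{2(1-4\lambda)}+\frac{1+\delta}\delta\log4.\tag{11}$$

**Step One: part (a).** Suppose that along a subsequence there are vectors $a$ with $U(F_0)\ge(2+\varepsilon)\alpha$. Fix a small $\delta>0$. Let $A_0$ consist of the $\lceil\delta|F_0|\rceil$ points of $F_0$ with the smallest $S$, and let $A_1=F_0\setminus A_0$. Both sets have measure $e^{-o(\sqrt n)}$.

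Draw $x$ and $x'$ independently and uniformly from $A_0$ and $A_1$. Denote their conditional means by $u_i$ and $v_i$. Lemma 3 gives
$$\mathbb E\sum_i|u_iv_i|\le\tfrac12\mathbb E\sum_i(u_i^2+v_i^2)=o(\sqrt n).$$
The variables $x_ix_i'-u_iv_i$ are bounded martingale differences. Their conditional variances sum to $n-\sum_iu_i^2v_i^2=n-o_{\mathbb P}(n)$. By Fact 4, $\langle x,x'\rangle/\sqrt n$ converges in law to $\mathcal N(0,1)$. Averaging (6) over $A_0$ gives
$$\alpha\ge U(A_1)\,\mathbb P(\langle x,x'\rangle\le0)\ge\big(\tfrac12(1-\delta)(2+\varepsilon)-o(1)\big)\alpha.$$
This is a contradiction for small $\delta$.

**Step Two: upper bounds in part (b).** Let $\gamma=b(L/n)^{3/2}$. Fix $z>2-\sqrt2\,b$ and small $\varepsilon,\delta>0$. Put
$$\ell=L-\frac{zL^2}n,\qquad\eta=\frac b{\sqrt2(1+\varepsilon)^2}\cdot\frac Ln.$$

If $b=0$, take $A=F_0$. Condition (10) then holds for every $a$, so this case needs only symmetry.

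If $b>0$, consider only $a$ with $\|a\|_2^2\le6n$, and take $A=F_\gamma\cap\{S\le(1+\varepsilon)\sqrt{2nL}\}$. On $A$ we have $\eta S\le n\gamma/(1+\varepsilon)$. Also $\sqrt\eta\,\|a\|_2=O(\sqrt L)=o(n\gamma)$. So (10) holds for large $n$.

In both cases $n\lambda^2/2=(2+o(1))L^2/n$. If $U(A)\ge e^{-\ell}$, then subtracting $L$ from (11) and dividing by $L^2/n$ gives
$$\frac{\sqrt2\,b}{(1+\varepsilon)^2(1+\delta)}\le-z+2(1+\delta)+o(1).$$
This is false for small $\varepsilon,\delta$ and large $n$. Hence $U(A)\le\alpha e^{zL^2/n}$, uniformly in the admitted $a$.

It remains to bound the events discarded when $b>0$. Sub-Gaussianity gives
$$\mathbb P\big(S>(1+\varepsilon)\sqrt{2nL}\big)\le\alpha^{(1+\varepsilon)^2}.$$
It also gives $\mathbb Ee^{a_i^2/4}\le\sqrt2$, so that $\mathbb P(\|a\|_2^2>6n)\le e^{-n}$. Since $L\ll n$, both probabilities are $o(\alpha e^{zL^2/n})$.

**Step Three: lower bounds in part (b).** Take Rademacher rewards. On the event $\bar y_n=s\in(0,1/2]$, the expansion $\log\cosh u=u^2/2-u^4/12+O(u^6)$ gives
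$$\frac1n\log\mathbb E_{\mathbf w}e^{snZ}=\sum_\pm\frac{1\pm s}2\log\cosh(s(1\mp s))=s^2-D(s)-\frac{s^4}2+O(s^6).$$

Tilt the weights by $e^{snZ}$. The summands of $nZ$ remain independent and bounded, and their variances are bounded below by an absolute constant. By Fact 3, $nZ$ falls in any interval of length $1/s$ with tilted probability at most $C/(s\sqrt n)$. Split $[n(s-\gamma),\infty)$ into such intervals, undo the tilt, and sum the resulting geometric series. This gives
$$\mathbb P_{\mathbf w}(Z\ge s-\gamma)\le\frac{C'}{s\sqrt n}\exp\Big(-n\Big[D(s)+\frac{s^4}2-s\gamma-O(s^6)\Big]\Big).\tag{12}$$

Fix $z<2-\sqrt2\,b$, and define $s_0>0$ by $nD(s_0)=L-\frac12\log L-zL^2/n$. Then $s_0\sim\sqrt{2L/n}$. Uniformly over $s\in[s_0,s_0+1/(ns_0)]$,
$$nD(s)=nD(s_0)+O(1),\qquad n\Big(\frac{s^4}2-s\gamma-O(s^6)\Big)=(2-\sqrt2\,b+o(1))\frac{L^2}n.$$
So (12) is at most $\alpha$ for large $n$. By (1), the confidence bound fails whenever $\bar y_n$ lies in this interval.

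The interval contains $(1+o(1))/(2s_0)$ possible values of $\bar y_n$. By Fact 1, their total probability is at least a constant times $e^{-nD(s_0)}/(s_0\sqrt n)$, which is of order $\alpha e^{zL^2/n}$. Let $z\uparrow2-\sqrt2\,b$. The case $b=0$ also gives the lower bound on $M$. ∎

### B.4 Proof of Theorem 4(b)

Here $L=2\log T$. Draw an infinite reward sequence for each arm in advance. Let $\mathrm{UCB}_k(n)$ be the index computed from the first $n$ rewards of arm $k$.

**Step One: the best arm.** Let $\mathcal G$ be the event that $\mathrm{UCB}_1(n)\ge\mu_1$ for all $m\le n\le T$. Then $\mathbb P(\mathcal G^c)\le\sum_{n=m}^TM(n,\alpha)$. By Theorem 3(a), for large $T$ every term with $n\ge L^3$ is at most $3\alpha$.

We claim that the other terms are uniformly at most $T^{-\min(c/c^*,1.2)+o(1)}$. By passing to subsequences, it suffices to check sequences $n=n(T)\ge m$ along which $L/n$ converges to some $\rho$.

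- If $\rho=0$, apply Lemma 4 with $\eta=\gamma=0$, $\delta=1$ and $\ell=0.9L$. Its conclusion $L\le0.9L+O(L^2/n+1)$ is false for large $T$. Hence $M(n,\alpha)\le\alpha^{0.9}=T^{-1.8}$.
- If $0<\rho\le G(1/2)$, then $I(\rho)/\rho\ge D(1/2)/G(1/2)>0.6$. Theorem 1 gives $M(n,\alpha)\le T^{-1.2}$ for large $T$.
- If $\rho>G(1/2)$, Theorem 1 gives $M(n,\alpha)=e^{-n(1/c^*+o(1))}\le T^{-c/c^*+o(1)}$.

There are at most $L^3=T^{o(1)}$ such terms. Therefore
$$T\,\mathbb P(\mathcal G^c)\le3+T^{1-\min(c/c^*,1.2)+o(1)}.\tag{13}$$

**Step Two: a suboptimal arm.** Fix arm $k$, with gap $\Delta>0$, variance $\sigma^2$ and centred rewards $\zeta_i$. If $\sigma=0$, the arm is pulled only $m$ times on $\mathcal G$. Otherwise put
$$\theta=\frac\Delta{2\sigma^2},\qquad X_i=\Delta-\zeta_i-\theta\zeta_i^2.$$
Then $\mathbb EX_i=\Delta/2$ and $X_i\le\Delta+\sigma^2/(2\Delta)$. Hoeffding's inequality for the weights gives
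$$nq_\alpha\le\Big(2L\sum_{i\le n}\zeta_i^2\Big)^{1/2}\le\theta\sum_{i\le n}\zeta_i^2+\frac{L\sigma^2}\Delta.$$
Thus $n(\mathrm{UCB}_k(n)-\mu_1)\le L\sigma^2/\Delta-\sum_{i\le n}X_i$.

Let $\tau_k$ be the first $n\ge m$ with $\sum_{i\le n}X_i>L\sigma^2/\Delta$. On $\mathcal G$, the arm is pulled at most $\tau_k$ times. For every $j\ge m$,
$$\sum_{i\le\tau_k\wedge j}X_i\le\frac{L\sigma^2}\Delta+\Delta+\frac{\sigma^2}{2\Delta}+\Big(\sum_{i\le m}X_i\Big)_+.$$
The last term has mean at most $m\Delta+\sigma\sqrt m\le\frac32m\Delta+\sigma^2/(2\Delta)$. Wald's identity and monotone convergence give
$$\mathbb E\tau_k\le(2L+2)\sigma^2/\Delta^2+3m+2.$$
Insert this and (13) into $R(T)\le\sum_{k:\Delta_k>0}\Delta_k\mathbb E\tau_k+\Delta_KT\,\mathbb P(\mathcal G^c)$, taking $\tau_k=m$ for arms of variance zero. ∎

## C Proofs of Main Lemmas

### C.1 Proof of Lemma 1

The variable $Z$ is symmetric and $\alpha<1/2$, so $q_\alpha\ge0$. Hence $S>0$ on $F_\gamma$. Given $x$, the vector $x'=(w_ix_i)_i$ is uniform, and
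$$nZ=S(x')-S(x)\langle x,x'\rangle/n.$$
Now (1) gives (5), and (6) follows because $S(x)>0$. By symmetry, at least half of the ordered pairs counted by $N(A)$ have $S(x')\ge S(x)$. Summing (6) over $x\in A$ proves the last claim. ∎

### C.2 Proof of Lemma 2

By continuity we may assume $\lambda>0$. Let $\theta=\operatorname{artanh}s$. Define $h>\theta$ by $\sinh(2h-\theta)=e^{2\lambda}\sinh\theta$, and put $p=\theta/h\in(0,1)$. Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$ under the uniform law.

For non-negative functions $f(\xi)=f_0+f_1\xi$ and $g(\xi)=g_0+g_1\xi$ on $\{\pm1\}$, let
$$\mathcal B(f,g)=\mathbb E\big[f(\xi)g(\xi')e^{-\lambda\xi\xi'}\big]=f_0g_0\cosh\lambda-f_1g_1\sinh\lambda\ge0.$$
This form satisfies the reverse Cauchy–Schwarz inequality
$$\mathcal B(f,g)^2-\mathcal B(f,f)\mathcal B(g,g)=\cosh\lambda\,\sinh\lambda\,(f_0g_1-f_1g_0)^2\ge0.\tag{14}$$

For $f(\xi)=e^{z\xi}$, the logarithm of $\mathcal B(f,f)/\|f\|_p^2$ is the even function
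$$\Psi(z)=\log\frac{e^{-\lambda}\cosh2z+e^\lambda}2-\frac2p\log\cosh pz.$$
For $z>0$, its derivative has the sign of $\sinh((2-p)z)-e^{2\lambda}\sinh pz$. The ratio $\sinh((2-p)z)/\sinh pz$ is increasing, because $u\coth u$ is increasing. It equals $e^{2\lambda}$ at $z=h$. So $\Psi$ is minimized at $h$.

By homogeneity, continuity and (14), we get $\mathcal B(f,g)\ge e^{\Psi(h)}\|f\|_p\|g\|_p$ for all non-negative $f,g$. Applying this to one coordinate at a time gives
$$\Lambda(\lambda)\ge n\Psi(h)+\frac2p\log U(\mathcal C)\ge n\big(\log\mathbb Ee^{h(\xi+\xi')-\lambda\xi\xi'}-2hs\big).$$
The second inequality uses $D(s)+\log\cosh\theta=\theta s$. Finally, Jensen's inequality under the law defining $\Phi_s(r)$ gives
$$\log\mathbb Ee^{h(\xi+\xi')-\lambda\xi\xi'}\ge2hs-\lambda r-\Phi_s(r).\qquad∎$$

### C.3 Proof of Lemma 3

The first claim follows from $D(u)\ge u^2/2$. By the chain rule, $\sum_i\log(1+u_ix_i)=\ell$ on $A$. Given the past, the $i$-th term has mean $D(u_i)$ and variance $(1-u_i^2)\operatorname{artanh}^2u_i$, read as zero if $|u_i|=1$. This variance is at most $u_i^2$, because $|\theta|\le|\sinh\theta|$. Thus $\ell-H$ is a sum of martingale differences, with variance at most $\mathbb E\sum_iu_i^2\le2\ell$. ∎

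### C.4 Proof of Lemma 4

We couple two uniform points of $A$ one coordinate at a time, as in Marton (1986), and give them a small negative correlation. We then add noise to the second point.

**Step One: the coupling.** Let $P$ be uniform on $A$. Let $u_i$ and $v_i$ be the conditional means of Lemma 3, evaluated along $x$ and $x'$. Put
$$W(x,x')=\prod_i(1+z_i),\qquad z_i=-\lambda(x_i-u_i)(x_i'-v_i).$$
We have $|z_i|\le4\lambda\le1/2$. Under $P\times P$, given the past, $z_i$ averages to zero over either one of $x_i,x_i'$, and its second moment is at most $\lambda^2$. So $W$ is the density, with respect to $P\times P$, of an exchangeable law $\pi$ whose marginals are both $P$.

For $z\ge-4\lambda$, Taylor's theorem gives
$$(1+z)^{1+\delta}\le1+(1+\delta)z+\frac{\delta(1+\delta)z^2}{2(1-4\lambda)}.$$
Taking conditional expectations successively, we obtain
$$\mathbb E_{P\times P}W^{1+\delta}\le\exp\Big(\frac{\delta(1+\delta)n\lambda^2}{2(1-4\lambda)}\Big).\tag{15}$$

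Under $\pi$, the conditional mean of $x_ix_i'$ is
$$u_iv_i-\lambda(1-u_i^2)(1-v_i^2)\le(1+2\lambda)(D(u_i)+D(v_i))-\lambda.$$
Sum over $i$ and use $\mathbb EH\le\ell$ and the definition of $\lambda$. This gives
$$\langle x,x'\rangle\le2(1+2\lambda)\ell-n\lambda+V=-28\sqrt n+V.$$
Here $V$ is the sum of a martingale of variance at most $n$ and the term $(1+2\lambda)(H(x)+H(x')-2\mathbb EH)$. Since $U(A)\ge2^{-n}$, Lemma 3 gives
$$(\mathbb EV^2)^{1/2}\le\sqrt n+\tfrac52\sqrt{2n\log2}\le5\sqrt n.$$
Hence $\langle x,x'\rangle\le-8\sqrt n$ with probability at least $15/16$. By exchangeability, $S(x')\ge S(x)$ with probability at least $1/2$.

**Step Two: the noise.** Obtain $x''$ by flipping each coordinate of $x'$ independently with probability $\eta/2$. Given $(x,x')$:

- $\langle x,x''\rangle$ has mean $(1-\eta)\langle x,x'\rangle$ and variance at most $n$;
- $S(x'')$ has mean $(1-\eta)S(x')$ and variance at most $2\eta\|a\|_2^2$.

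Apply Chebyshev's inequality to each, and use (10). With probability at least $1/2-3/16\ge1/4$, we have both
$$\langle x,x''\rangle\le0\qquad\text{and}\qquad S(x'')\ge(1-\eta)S(x)-6\sqrt\eta\,\|a\|_2\ge S(x)-n\gamma.$$
On this event $x''$ belongs to the set in (5), whose $U$-measure is at most $\alpha$.

**Step Three: hypercontractivity.** Given $x$, the density of $x'$ with respect to $U$ is $f_x=\mathbf 1_AW(x,\cdot)/U(A)$. That of $x''$ is $T_{1-\eta}f_x$. Put $p=1+\delta$ and $p'=1+\delta/(1-\eta)^2$. Hölder's inequality, Fact 2 and Jensen's inequality give
$$\tfrac14\le\alpha^{1-1/p'}\,\mathbb E_P\|f_x\|_p\le\alpha^{1-1/p'}\big(e^{\delta\ell}\,\mathbb E_{P\times P}W^p\big)^{1/p}.$$
Now insert (15) and $1-1/p'=\delta/(\delta+(1-\eta)^2)$. Taking logarithms and multiplying by $(1+\delta)/\delta$ yields (11). ∎

## D Supporting Facts

**Fact 1 (Method of types).** Let $\nu$ have a support of size $j$, and let $Q_n$ be a possible empirical law of $n$ draws from $\nu$. Then $Q_n$ occurs with probability at least $(n+1)^{-j}e^{-n\mathrm{KL}(Q_n\|\nu)}$. For Rademacher draws, every possible value $s$ of the average has probability at least $e^{-nD(s)}/\sqrt{2n}$.

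**Fact 2 (Bonami's hypercontractive inequality).** Let $T_rf(x)$ be the mean of $f$ after each coordinate of $x$ is flipped independently with probability $(1-r)/2$. If $1<p\le p'$ and $r^2\le(p-1)/(p'-1)$, then $\|T_rf\|_{p'}\le\|f\|_p$ under $U$.

**Fact 3 (Consequence of the Berry–Esseen theorem).** Let independent variables satisfy $|X_i-\mathbb EX_i|\le B$ and have total variance $v>0$. Their sum lies in any given interval of length $h$ with probability at most $C(h+B)/\sqrt v$, where $C$ is an absolute constant.

**Fact 4 (Martingale central limit theorem).** For each $n$, let $X_{n,1},\dots,X_{n,n}$ be martingale differences bounded by a common constant. If their conditional variances sum to $n(1+o_{\mathbb P}(1))$, then $n^{-1/2}\sum_iX_{n,i}$ converges in law to $\mathcal N(0,1)$.
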